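# Which losses approach the Bayes error? A sharp rate criterion for high-dimensional perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the classification of $n$ Gaussian inputs in dimension $d$, labelled by a teacher perceptron, with $\alpha=n/d$. Aubin, Krzakala, Lu and Zdeborová found that the error of $\ell_2$-regularized convex classifiers decays as $\alpha^{-1}$ for some losses and as $\alpha^{-1/2}$ for others, and asked for a criterion. We prove three results. First, we give the criterion. With optimal regularization, the error either stays below $\frac1\pi\arctan\frac\pi\alpha$ at every $\alpha$ or is of order $\alpha^{-1/2}$, and the two limiting slopes of the loss decide which. Secondly, in the fast case we show that the error is asymptotic to $K/\alpha$ with $0.4417\ldots\le K\le1$. We give a formula for $K$ and characterize the losses at both endpoints. Third, we show that the constant $1$ requires neither convexity nor a high-dimensional limit. It follows from a sharp finite-size inequality for interpolating minimizers of any nonincreasing loss with any regularizer. No uniform bound over interpolators can give this constant, since some have error above $1.2/\alpha$.

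## 1 Introduction

Learning curves of the teacher-student perceptron can be computed exactly, which allows a precise comparison between empirical risk minimization (ERM) and the best possible estimator. Aubin, Krzakala, Lu and Zdeborová [1] made this comparison for three losses. At large $\alpha$ the Bayes error is $0.4417/\alpha$. The hinge and logistic losses reach $0.5005/\alpha$ as the regularization vanishes, while the square loss gives $0.2405/\sqrt\alpha$. They left open whether a general criterion separates the two rates. We settle this question and determine how good and how bad the constant can be.

**Data model —** The teacher $w^\star$ is uniform on the unit sphere of $\mathbb R^d$, $d\ge2$. The inputs $x_\mu\sim\mathcal N(0,I_d)$ are independent, and $y_\mu=\mathrm{sign}(x_\mu\cdot w^\star)$. Put $a_\mu=y_\mu x_\mu$. A student $w$ *interpolates* if $a_\mu\cdot w\ge0$ for all $\mu$. Its generalization error is $e_g=\theta/\pi$, where $\theta$ is its angle with $w^\star$.

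We write $\phi,\Phi$ for the standard normal density and distribution function, $\phi_0=\phi(0)$, and $x_\pm=\max(\pm x,0)$.

**Empirical risk minimization —** A loss $\ell:\mathbb R\to\mathbb R$ is *admissible* if it is convex and differentiable at $0$ with $\ell'(0)<0$. This is the usual condition of classification calibration. The estimator is
$$\hat w=\arg\min_w\ \sum_{\mu=1}^n\ell\big(a_\mu\cdot w/\sqrt d\big)+\frac\lambda2|w|^2 .$$
Let $e_g(\alpha,\lambda)$ be its limiting error as $n,d\to\infty$ with $n/d\to\alpha$. We study the optimally regularized error
$$E_\ell(\alpha)=\inf_{\lambda>0}e_g(\alpha,\lambda).$$
Let $\psi=-\ell'$, using the right derivative. This function is nonincreasing, and $\psi_+$ and $\psi_-$ denote its limits at $+\infty$ and $-\infty$.

**Related works —** The Bayes error was computed in [2] and proved in [3]. The closest precursor of our classification is the replica study of Bouten, Schietse and Van den Broeck [4]. For power-law barrier potentials they found constants ranging from about $0.443$ to $1$. The Bayes-optimal potential, which is infinite on negative margins, is due to Kinouchi and Caticha [5]. Optimization over the loss by a Fisher-information inequality is developed in [6,7], and we use that argument too. Recent rate computations such as [8] treat individual losses. Ji et al. [9] showed that the tail of a loss governs its implicit bias, and spliced tails at different scales. We use the same device in Sec. 4.

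At finite size, leave-one-out and compression arguments give error of order $d/n$ for the max-margin estimator [10]. Sharp bounds for convex programs with random constraints are given in [11]. These arguments count support constraints, and so do not cover non-convex objectives or losses in which every sample matters.

For arbitrary interpolators, the error is at most $C(d+\log(1/p))/n$ with probability $1-p$, for a universal $C$ [12]. Engel and Van den Broeck [13] studied the worst interpolator by the replica method. The replica-symmetric value $3/(2\alpha)$ is a rigorous upper bound by Gordon's inequality, which also underlies the uniform bounds of [14]. Recent work treats distribution-free uniform and margin bounds [15] and the abundance of good interpolators [16]. We know of no earlier bound with constant $1$ for general monotone losses or non-convex regularizers.

**Main contributions —** Sec. 2 gives the finite-size inequality and a variational formula for $E_\ell$. Sec. 3 gives the rate criterion, the limiting constant and the separation from uniform bounds. Sec. 4 characterizes the losses that reach the Bayes error, and constructs one by changing only the far tail of the logistic loss. Proofs are in the supplementary material (SM).

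## 2 Main technical results

We start at finite size. Let $\ell:\mathbb R\to\mathbb R\cup\{+\infty\}$ be nonincreasing and equal to $+\infty$ on $(-\infty,0)$. Let $r:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be any fixed function. Neither has to be convex. Define
$$\hat w_n=\arg\min_w\ \sum_{\mu=1}^n\ell(a_\mu\cdot w)+r(w).\tag{1}$$
We assume that for each $n$ the minimum is almost surely finite and attained, that ties are broken by a fixed ordering of $\mathbb R^d$, and that $\hat w_n$ is integrable. Let $\hat w_n^\perp$ be its component orthogonal to $w^\star$.

**Theorem 2.1 (Interpolating ERM at finite size).** *Let $n\ge1$ and $d\ge2$.*

*(a) We have*
$$\mathbb E|\hat w_n^\perp|\le\frac{\pi(d-1)}{n+1}\,\mathbb E[\hat w_{n+1}\cdot w^\star].\tag{2}$$
*Equality holds when $\hat w_n$ is the interpolator closest to a fixed vector.*

*(b) If $\ell=0$ on $[0,\infty)$ and $r=+\infty$ off the unit sphere, then for every integer $k\ge1$,*
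$$\mathbb E\,e_g(\hat w_n)^k\le\prod_{j=0}^{k-1}\frac{d-1+j}{n+1+j}.$$

For unit-norm students, (2) gives $\mathbb E\sin\theta\le\pi(d-1)/(n+1)$. Since $\theta-\sin\theta\le\theta^3/6$, the bound of [12] then yields
$$\mathbb E\,e_g\le\frac{d-1}{n+1}+O\big((d/n)^3\big).$$

For $n\ge d$, the products in (b) are the moments of the Beta law that governs convex programs in $d-1$ variables [11]. Here they bound the error for every objective. Part (b) also gives $\mathbb E e^{s e_g}\le(1-s/(n+1))^{-(d-1)}$ for $0\le s<n+1$. Hence $e_g\le(1+o(1))/\alpha$ with high probability in the proportional limit.

For that limit we use the following result. Let $g,s$ be independent standard normal variables and $t=|s|$. For an admissible loss, define
$$\mathcal M_\tau(\omega)=\min_z\Big\{\ell(z)+\frac{(z-\omega)^2}{2\tau}\Big\},$$
and write the minimizer as $\omega+U_\tau(\omega)$. The function $U_\tau$ is nonincreasing and 1-Lipschitz, and $U_\tau(0)>0$.

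**Theorem 2.2 (Asymptotic errors; [1], Prop. 2.1, Thms. 2.2 and 2.4).** *We have $\cot(\pi e_g(\alpha,\lambda))=m/\delta$, where $(m,\delta)$ minimizes $\sup_{\tau>0}\Psi$ over $m,\delta\ge0$, with*
$$\Psi(m,\delta,\tau)=\frac\lambda2(m^2+\delta^2)-\frac{\delta^2}{2\tau}+\alpha\,\mathbb E\mathcal M_\tau(\omega),\qquad\omega=\delta g+mt.$$
*For some $\tau>0$, writing $U=U_\tau(\omega)$,*
$$\lambda\tau m=\alpha\mathbb E[tU],\qquad(\lambda\tau-1)\delta=\alpha\mathbb E[gU],\qquad\delta^2=\alpha\mathbb E U^2.\tag{3}$$
*The Bayes error is given by $\kappa_b=\cot(\pi e_g^{\rm bayes})$, the positive solution of*
$$\kappa^2=2\alpha(1+\kappa^2)\,\mathbb E\big[\phi(\kappa g)^2/\Phi(\kappa g)\big].\tag{4}$$

**Eliminating the regularization —** Suppose $\psi\ge0$. The *profiles* of $\ell$ are the functions
$$V_{c,\delta}(u)=U_{c\delta}(\delta u)/\delta,\qquad c,\delta>0.$$
Let $\mathcal V_\ell$ be their closure under locally uniform convergence. For $V\in\mathcal V_\ell$, put
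$$S(V)=\mathbb EV(g),\qquad G_\alpha(V)=\alpha\,\mathbb E\,V\big(g+2\phi_0\alpha S(V)\,t\big)^2 .$$

**Proposition 2.3 (Optimally regularized error).** *If $\ell$ is admissible and $\psi\ge0$, then*
$$\cot(\pi E_\ell(\alpha))=2\phi_0\,\alpha\,S_\alpha,\qquad S_\alpha:=\sup\{S(V_{c,\delta}):G_\alpha(V_{c,\delta})=1\}.$$
*Every nonzero $V\in\mathcal V_\ell$ with $G_\alpha(V)<1$ satisfies $S(V)\le S_\alpha$. Moreover, $S_\alpha$ is finite and nonincreasing in $\alpha$.*

## 3 Generalization rates

**The criterion —** Call an admissible loss *fast* if
$$\psi_+=0,\qquad\text{or}\qquad\psi_+>0\ \text{ and }\ \psi_-=\infty.$$
Call it *slow* otherwise. A loss that is bounded below is fast exactly when it is nonincreasing.

**Theorem 3.1 (Rate criterion).** *Let $\ell$ be admissible.*

*(a) If $\ell$ is slow, then $E_\ell(\alpha)=\Theta(\alpha^{-1/2})$ as $\alpha\to\infty$.*

*(b) If $\ell$ is fast, then for every $\alpha>0$,*
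$$E_\ell(\alpha)\le\frac1\pi\arctan\frac\pi\alpha<\frac1\alpha.$$

*(c) If $\ell$ is fast, then at every fixed $n$ and $d$ the minimizer of $\sum_\mu\ell(Ra_\mu\cdot w)$ on the unit sphere, with ties broken as in (1), satisfies*
$$\limsup_{R\to\infty}\mathbb E\sin\theta\le\frac{\pi(d-1)}{n+1}.$$

Thus no intermediate rate occurs. A single value of $\alpha$ at which $E_\ell$ exceeds the curve in (b) forces the slow rate.

**The constant in the fast rate —** Define
$$K_b=\frac{\phi_0}{\int\phi^2/\Phi}\simeq0.4417,\qquad D(\ell)=\sup_{A>1}\ \inf_{r>0:\,\psi(r)>0}\ \int_1^A\frac{\psi(rx)^2}{\psi(r)^2}\,dx .$$
The first quantity is the Bayes constant. The second is finite whenever $\int_0^\infty\psi^2<\infty$.

**Theorem 3.2 (Limiting constant).** *For every fast loss, $K(\ell)=\lim_{\alpha\to\infty}\alpha E_\ell(\alpha)$ exists, and*
$$\frac{\phi_0}{K(\ell)}=\max\Big\{\int\phi V\ :\ V\in\mathcal V_\ell,\ \int\Phi V^2\le\int\phi V\Big\}.\tag{5}$$
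*We have $K_b\le K(\ell)\le1$. Furthermore, $K(\ell)=1$ if and only if $D(\ell)=\infty$.*

So every fast loss is asymptotically within a factor $1/K_b\simeq2.26$ of the Bayes error, and this factor is attained.

| Loss | Optimally regularized error |
|---|---|
| Square, absolute, linear, leaky hinge | $\Theta(\alpha^{-1/2})$ |
| $e^{-z}-z$, or $\psi(z)=(1+z_+)^{-\gamma}$ with $0<\gamma\le\frac12$ | $\sim1/\alpha$ |
| Hinge, logistic, exponential, or the same $\psi$ with $\gamma>\frac12$ | $\sim K/\alpha$ with $K<1$ |
| The loss of Theorem 4.1 | Bayes error at every $\alpha$ |

For $\gamma\le\frac12$, the table uses $\psi(rx)/\psi(r)\ge x^{-\gamma}$.

**Comparison with uniform bounds —** The order $1/\alpha$ holds for all interpolators [12]. The constant $1$ does not.

**Theorem 3.3 (Bad interpolators).** *For every sufficiently large $\alpha$, with probability tending to one as $d\to\infty$, some interpolator has error greater than $1.2/\alpha$.*

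By Theorem 2.1(b), minimizing a fixed regularizer over unit-norm interpolators finds such a student only with vanishing probability. We do not determine the constant of the worst interpolator, which lies between $1.2$ and $3/2$.

## 4 Reaching the Bayes error with a fixed loss

Let $V^\star=\phi/\Phi$, the profile of the potential in [5].

**Theorem 4.1 (Bayes optimality).** *For a fast loss, the following are equivalent:*

1. *$E_\ell(\alpha)=e_g^{\rm bayes}(\alpha)$ for one $\alpha>0$.*
2. *$E_\ell(\alpha)=e_g^{\rm bayes}(\alpha)$ for all $\alpha>0$.*
3. *$K(\ell)=K_b$.*
4. *$V^\star\in\mathcal V_\ell$.*

*For every $M>0$, these properties hold for some convex, continuously differentiable, 1-Lipschitz loss that equals the logistic loss on $(-\infty,M]$.*

This loss is finite and does not depend on $\alpha$. The Bayes error is reached as an infimum over $\lambda$.

Formula (5) also shows why ordinary losses can come so close. If $V\in\mathcal V_\ell$ meets its constraint with equality, then, with norms in $L^2(\Phi\,du)$,
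$$\frac{K_b}{K(\ell)}\ge1-\frac{\|V-V^\star\|^2}{\|V^\star\|^2}.$$
The loss of efficiency is quadratic in the mismatch of the profile.

# Supplementary material

Sec. I proves the finite-size statements, and Sec. II reduces the fixed point equations. Secs. III and IV treat slow and fast losses. Sec. V treats Bayes optimality, and Sec. VI constructs the bad interpolators.

## I Finite-size bounds

**Adding a sample increases its margin.** This standard comparison uses only that $\ell$ is nonincreasing. Write $a=a_{n+1}$ and suppose $a\cdot\hat w_{n+1}<a\cdot\hat w_n$. Then $\hat w_n$ is at least as good as $\hat w_{n+1}$ on both the old objective and the new loss term. Optimality of $\hat w_{n+1}$ forces equality in both comparisons. The two vectors therefore minimize both problems, and the tie rule makes them equal, a contradiction. Hence
$$a\cdot\hat w_{n+1}\ge a\cdot\hat w_n.\tag{6}$$

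**A boundary identity.** The next step is an averaged, spherical form of the classical cone-volume formula for polytopes. Let $\sigma$ be the uniform probability on the sphere and $\gamma_d$ the standard Gaussian law. The joint law of $(w^\star,a_1,\dots,a_{n+1})$ is
$$2^{n+1}\mathbf 1\{v\in P\}\,\sigma(dv)\prod_\mu\gamma_d(da_\mu),\qquad P=\{v\in S^{d-1}:a_\mu\cdot v\ge0\ \ \forall\mu\}.$$
The facet $P\cap a_\mu^\perp$ has inward normal $\hat a_\mu=a_\mu/|a_\mu|$.

Let $Y$ be a Lipschitz tangent field on $P$ that depends symmetrically on the samples. Apply the divergence theorem on $P$ and integrate over the samples. The $n+1$ facets contribute equally, so
$$\mathbb E[\operatorname{div}Y(w^\star)]=-2(n+1)c_d\,\mathbb E'[Y(w^\star)\cdot\hat a],\qquad c_d=\frac{|S^{d-2}|}{|S^{d-1}|}=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}.\tag{7}$$
Under $\mathbb E'$, the variables $(w^\star,a_1,\dots,a_n)$ have their usual law. Given these, $\hat a=\hat a_{n+1}$ is a uniform unit vector orthogonal to $w^\star$, and $|a_{n+1}|$ has its usual law. This holds because $(v,\hat a)$ is a uniformly random orthonormal pair in the facet integral.

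For almost every sample, a facet of positive area implies $\sigma(P)>0$. Almost sure properties of the estimators therefore also hold under $\mathbb E'$.

A coordinate of a uniform point on $S^{d-2}$ has mean absolute value $1/(\pi c_d)$. Conditionally on $(w^\star,a_1,\dots,a_n)$, this gives
$$2c_d\,\mathbb E'(\hat w_n\cdot\hat a)_+=|\hat w_n^\perp|/\pi.\tag{8}$$

**Proof of Theorem 2.1(a).** Take $Y(v)=(w\cdot v)v-w$ with $w=\hat w_{n+1}$. Its divergence is $(d-1)\,w\cdot v$, so
$$(d-1)\,\mathbb E[\hat w_{n+1}\cdot w^\star]=2(n+1)c_d\,\mathbb E'[\hat w_{n+1}\cdot\hat a].\tag{9}$$
Interpolation and (6) give $\hat w_{n+1}\cdot\hat a\ge(\hat w_n\cdot\hat a)_+$. Now (8) proves (2).

For the closest interpolator to a fixed vector, a new constraint that is satisfied changes nothing. One that is violated becomes active, by convexity. Thus $\hat w_{n+1}\cdot\hat a=(\hat w_n\cdot\hat a)_+$, and (2) is an equality. ∎

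**Proof of Theorem 2.1(b).** Let $\theta(v)$ be the angle between $v$ and $w=\hat w_{n+1}$, and take $Y=\theta^k\nabla\theta$. Since $\theta\cot\theta\le1$,
$$\operatorname{div}Y=k\theta^{k-1}+(d-2)\theta^k\cot\theta\le(k+d-2)\theta^{k-1}.$$
On a facet, $-Y\cdot\hat a=\theta^k(w\cdot\hat a)/\sin\theta\ge0$.

The field is singular only at $-w$. If this point lies in $P$, remove a small cap around it and let the cap shrink. The flux into the cap is nonnegative, so (7) holds with "$\ge$".

On the event $\hat w_n\cdot\hat a\ge0$ we have $\hat w_{n+1}=\hat w_n$. Keep only this event and apply (8). Writing $\theta_n=\pi e_g(\hat w_n)$, we get
$$(k+d-2)\,\mathbb E\theta_{n+1}^{k-1}\ge\frac{n+1}\pi\,\mathbb E\theta_n^k.$$
Induction on $k$ finishes the proof. ∎

**Proof of Theorem 3.1(c).** Equations (6) and (9) do not require interpolation. By (6),
$$\hat w_{n+1}\cdot\hat a\ge(\hat w_n\cdot\hat a)_+-(\hat w_{n+1}\cdot\hat a)_-.$$
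By bounded convergence, it suffices to show that the last term tends to zero as $R\to\infty$.

Suppose instead that $a\cdot\hat w_{n+1}\le-\eta<0$ along a sequence $R\to\infty$. Let $L=\max_\mu|a_\mu|$. Comparing the objective with its value at $w^\star$ gives
$$\ell(-R\eta)+n\,\ell(RL)\le(n+1)\ell(0).$$
Dividing by $R$ yields $\eta\psi_-\le nL\psi_+$, which is impossible for a fast loss. ∎

## II Reduction of the fixed point equations

With $z=\omega+U_\tau(\omega)$, we have $U_\tau(\omega)\in-\tau\,\partial\ell(z)$. Consequently
$$U_\tau(\omega)\ge\tau\psi(x)\ \text{ if }z<x,\qquad U_\tau(\omega)\le\tau\psi(x)\ \text{ if }z>x.\tag{10}$$

**Lemma II.1.** *Every solution of (3) has $\delta>0$ and satisfies*
$$m=2\phi_0\alpha\,\mathbb EU_\tau(\delta g),\qquad\delta^2=\alpha\,\mathbb EU_\tau(\omega)^2.\tag{11}$$
*Conversely, suppose that $m,\delta,\tau>0$ satisfy (11) and that $\mathbb E[tU]>0$. Then $(m,\delta)$ is the minimizer in Theorem 2.2 for $\lambda=\alpha\mathbb E[tU]/(\tau m)$.*

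*Proof.* If $\delta=0$, then $U_\tau(mt)=0$ almost surely, contradicting $U_\tau(0)>0$. Gaussian integration by parts gives
$$\mathbb E[gU]=\delta\,\mathbb EU_\tau'(\omega),\qquad\mathbb E[tU]=2\phi_0\,\mathbb EU_\tau(\delta g)+m\,\mathbb EU_\tau'(\omega).$$
These identities turn (3) into (11). With the stated $\lambda$, they also turn (11) into (3).

It remains to check that this solution is the minimizer. We have $\partial_\tau\Psi=(\delta^2-\alpha\mathbb EU_\tau^2)/(2\tau^2)$, and $|U_\tau|$ is nondecreasing in $\tau$. Hence $\tau$ maximizes $\Psi(m,\delta,\cdot)$.

Put $F=U/\tau$. Convexity gives $\mathcal M_{\tau'}(\omega')\ge\ell(z)-F(\omega'-z)-\tau'F^2/2$. Take $\omega'=\delta'g+m't$ and $\tau'=\tau\delta'/\delta$, letting $\tau'\downarrow0$ if $\delta'=0$. Then (3) gives
$$\Psi(m',\delta',\tau')\ge\Psi(m,\delta,\tau)+\tfrac\lambda2\big[(m'-m)^2+(\delta'-\delta)^2\big].\qquad∎$$

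**Proof of Proposition 2.3.** Since $\psi\ge0$, the condition $\mathbb E[tU]>0$ is automatic. With $\kappa=m/\delta$ and $V=V_{\tau/\delta,\delta}$, equations (11) read
$$\kappa=2\phi_0\alpha S(V),\qquad G_\alpha(V)=1.$$
Lemma II.1 therefore gives the formula for $E_\ell$.

All members of $\mathcal V_\ell$ are nonnegative, nonincreasing and 1-Lipschitz. Hence $S$ and $G_\alpha$ are continuous on $\mathcal V_\ell$, and $|S(V)-V(0)|\le1$. When $V(0)$ is large,
$$V(g+\kappa t)\ge V(0)-|g|-\kappa t\ge V(0)/2$$
with probability bounded below. Thus $G_\alpha(V)\to\infty$ as $V(0)\to\infty$, and $S_\alpha$ is finite.

Now let $G_\alpha(V)<1$ and $\varepsilon>0$. Choose a profile $V_{c_0,\delta_0}$ with $G_\alpha<1$ and $S>S(V)-\varepsilon$. Let $z_0=\sup\{z:\psi(z)>0\}\in(0,\infty]$. As $c\to\infty$, the profile $V_{c,\delta}$ increases to $W_\delta(u)=(z_0/\delta-u)_+$. We construct a continuous path of profiles that keeps $S>S(V)-\varepsilon$ and ends with $G_\alpha>1$.

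- If $z_0=\infty$, it suffices to increase $c$.
- If $z_0<\infty$, choose $\delta_1<\delta_0$ with $G_\alpha(W_{\delta_1})>1$. For $\delta\le\delta_0$ we have $S(W_\delta)\ge S(W_{\delta_0})>S(V)-\varepsilon$. By Dini's theorem, a large $c_1$ gives $S(V_{c_1,\delta})>S(V)-\varepsilon$ on $[\delta_1,\delta_0]$ and $G_\alpha(V_{c_1,\delta_1})>1$. Increase $c$ to $c_1$, then decrease $\delta$ to $\delta_1$.

The path crosses $G_\alpha=1$, so $S_\alpha\ge S(V)$.

Finally, for $V\ne0$ and $\kappa=2\phi_0\alpha S(V)$, a change of variables gives
$$G_\alpha(V)=\frac{\int p_\kappa V^2}{S(V)},\qquad p_\kappa(u)=\int_0^\infty e^{-x^2/2\kappa^2}\phi(u-x)\,dx.\tag{12}$$
The weight $p_\kappa$ increases strictly to $\Phi$ as $\kappa\to\infty$. So $G_\alpha(V)$ is strictly increasing in $\alpha$, and the preceding step shows that $S_\alpha$ is nonincreasing. ∎

## III Slow losses: proof of Theorem 3.1(a)

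Here $c,C$ denote positive constants depending only on $\ell$. Put $\rho^2=m^2+\delta^2$, so that $\sin\theta=\delta/\rho$.

**Case $0<\psi_+\le\psi_-<\infty$.** We have $\tau\psi_+\le U_\tau\le\tau\psi_-$. For every $\lambda$, (11) then gives
$$\psi_+/\psi_-\le2\phi_0\sqrt\alpha\,\tan\theta\le\psi_-/\psi_+.$$

**Case $\psi_+<0$.** We first bound the norm. The loss grows at least linearly in both directions. By (3) and convexity,
$$\lambda\rho^2=\frac\alpha\tau\,\mathbb E[zU]\le\alpha\,\mathbb E[\ell(0)-\ell(z)]\le\alpha\,(C-c\,\mathbb E|z|).$$
Also $\mathbb E|z|\ge\mathbb E|\omega|-\delta/\sqrt\alpha\ge\rho(\sqrt{2/\pi}-1/\sqrt\alpha)$. Hence $\rho\le C$ for all $\alpha\ge4$ and all $\lambda$. At fixed $\alpha$, the same display shows that $\rho\to0$ as $\lambda\to\infty$.

Next, choose $x_0>0$ with $0<\psi(-x_0)\le2\psi(2x_0)$, and put $U_0=U_\tau(x_0)$. We claim that $U_0>0$ and $U_\tau(-x_0)\le3U_0$. If $U_0\ge x_0$, this follows from the Lipschitz property. Otherwise (10) gives $U_0\ge\tau\psi(2x_0)>0$, and then $U_\tau(-x_0)\le\tau\psi(-x_0)\le2U_0$.

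Since $(|x|-x_0)_+\le x^2/(4x_0)$, it follows that
$$U_0-Cx^2\le U_\tau(x)\le3U_0+Cx^2\qquad(x\in\mathbb R).\tag{13}$$

For the lower bound, $\rho\le C$ implies $\delta^2/\alpha\ge U_0^2\,\mathbb P(\omega\le x_0)\ge cU_0^2$. By (11) and (13), $m\le C(\sqrt\alpha\,\delta+\alpha\delta^2)$. Dividing by $\rho$ gives
$$\cos\theta\le C(\sqrt\alpha\sin\theta+\alpha\sin^2\theta).$$
Thus $\theta\ge c/\sqrt\alpha$ for every $\lambda$.

For the upper bound, (11) and (13) give $\delta\le\sqrt\alpha\,(3U_0+C\rho^2)$ and $U_0\le m/(2\phi_0\alpha)+C\rho^2$. Therefore $\sin\theta\le4/\sqrt\alpha+C\sqrt\alpha\,\rho$. Let $\lambda\to\infty$, and recall that $\theta\le\pi/2$. ∎

## IV Fast losses

**Proof of Theorem 3.1(b).** Let $\delta\to\infty$ with
$$c=\big[\psi(-\sqrt\delta)\,(\psi(\sqrt\delta)+1/\delta)\big]^{-1/2}.$$
Since the loss is fast, $c\psi(-\delta x)\to\infty$ and $c\psi(\delta x)\to0$ for every $x>0$. By (10), $u+V_{c,\delta}(u)\to u_+$. Hence $V_0(u)=u_-$ belongs to $\mathcal V_\ell$.

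We have $S(V_0)=\phi_0$ and $\int\Phi V_0^2=\frac13\mathbb Eg_+^3=\frac23\phi_0$. By (12), $G_\alpha(V_0)<\frac23$ for every $\alpha$. Proposition 2.3 gives $S_\alpha\ge\phi_0$, so
$$\cot(\pi E_\ell(\alpha))\ge2\phi_0^2\alpha=\alpha/\pi.\qquad∎$$

**Proof of Theorem 3.2.** By monotonicity, $S_\alpha$ converges to some $S_\infty\ge\phi_0$. Thus $K=\phi_0/S_\infty$ exists and is at most $1$.

*The formula.* Every nonzero $V$ feasible in (5) has $G_\alpha(V)<1$ for all $\alpha$, by (12). Hence $S(V)\le S_\infty$.

Conversely, take profiles with $G_\alpha=1$ and $S\to S_\infty$ as $\alpha\to\infty$. By Arzelà–Ascoli, a subsequence converges to some $V\in\mathcal V_\ell$ with $S(V)=S_\infty$. Since $\kappa\to\infty$, Fatou's lemma in (12) shows that $V$ is feasible. This proves (5).

For feasible $V$, Cauchy–Schwarz gives $S(V)^2\le\int\Phi V^2\int\phi^2/\Phi\le S(V)\int\phi^2/\Phi$. Hence $K\ge K_b$.

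*If $K<1$, then $D<\infty$.* Take a feasible $V=\lim_jV_j$, with $V_j=V_{c_j,\delta_j}$ and $S(V)>\phi_0$. Then $\eta=V(0)>0$, since otherwise $V\le V_0$.

For large $j$ we have $\eta/2<V_j(0)<2\eta$. Put $r_j=\delta_j\eta/2$. By (10),
$$c_j\psi(r_j)\ge\eta/2,\qquad c_j\psi(r_jx)\le V_j\big(\eta(x-4)/2\big)\quad(x>4).$$
Letting $j\to\infty$ at fixed $A$ gives $D\le3+(2/\eta)^3\int_0^\infty V^2<\infty$.

*If $D<\infty$, then $K<1$.* It suffices to find $V\in\mathcal V_\ell$ with
$$\int\Phi V^2<\phi_0<S(V).\tag{14}$$
If $\psi$ eventually vanishes, then $V=(\eta-u)_+$ works for small $\eta>0$. So assume $\psi>0$ everywhere. Note that $D<\infty$ forces $\psi_+=0$.

For $r>0$ and $0<\eta\le\frac12$, take the profile with $c=\eta/\psi(r)$ and $\delta=r/\eta$. It has $V(0)=\eta$. The Lipschitz property and (10) give:

- $V(u)\le\eta+u_-$ for all $u$;
- $V(u)\ge\min(u_-,c\psi(0))$ for $u<0$;
- $V(u)\ge\eta-u$ for $0\le u\le\eta$;
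- $V(u)\le\eta\,\psi(ru/\eta)/\psi(r)$ for $u\ge\eta$.

Write $I(r,A)$ for the integral in the definition of $D$. With a universal constant $C$, these bounds yield
$$S(V)\ge\phi_0+\frac{\eta^2}6-\mathbb E(g-c\psi(0))_+,\qquad\int_{-\infty}^{A\eta}\Phi V^2\le\frac23\phi_0+C\eta+\eta^3I(r,A).\tag{15}$$

For each integer $A\ge2$, choose $r_A$ with $I(r_A,A)\le D+1$. Suppose first that $r_A\to\infty$ along a subsequence. Fix $\eta$ with $C\eta+\eta^3(D+1)<\phi_0/3$. Then $c\to\infty$, and any subsequential limit of these profiles satisfies (14).

Otherwise $r_A\le\bar r$ for all $A$. Since $\psi(r_Ax)/\psi(r_A)\ge\psi(\bar rx)/\psi(0)$, we get $\int_0^\infty\psi^2<\infty$. Now let $r\to\infty$ with $\eta=\psi(r)^{2/3}$. Then
$$\eta^3I(r,\infty)=r^{-1}\int_r^\infty\psi^2\to0.$$
Also $c=\eta^{-1/2}$, so the Gaussian tail in (15) is $o(\eta^2)$. Thus (14) holds for large $r$. ∎

## V Bayes optimality: proof of Theorem 4.1

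**The equivalences.** Put $b=\kappa/\sqrt{1+\kappa^2}$. Completing the square in (12) gives
$$p_\kappa(u)=b\,e^{-(1-b^2)u^2/2}\,\Phi(bu),\qquad\frac{\phi(u)}{p_\kappa(u)}=\frac{V^\star(bu)}b.$$
Define
$$B(\kappa)=\int\frac{\phi^2}{p_\kappa}=\frac{1+\kappa^2}{\kappa\phi_0}\,\mathbb E\frac{\phi(\kappa g)^2}{\Phi(\kappa g)}.$$
This function is continuous and decreasing, and (4) reads $\kappa_b=2\phi_0\alpha B(\kappa_b)$.

By Cauchy–Schwarz, $\int p_\kappa V^2\le S(V)$ implies $S(V)\le B(\kappa)$, with equality only for $V=V^\star(b\,\cdot)/b$. The same holds at $\kappa=\infty$, with $p_\infty=\Phi$ and $b=1$. Together with (5), this proves that 3 and 4 are equivalent.

Note that $\mathcal V_\ell$ is invariant under $V\mapsto V(b\,\cdot)/b$ for every $b>0$.

Assume 1. A maximizing sequence for $S_\alpha$ has a subsequential limit $V\in\mathcal V_\ell$ with $\int p_{\kappa_b}V^2=S(V)=B(\kappa_b)$. The equality case and the invariance give 4.

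Assume 4, and let $\alpha'>\alpha$. The function $V=\phi/p_{\kappa_b(\alpha')}$ belongs to $\mathcal V_\ell$ and has $G_\alpha(V)<G_{\alpha'}(V)=1$. Hence $S_\alpha\ge B(\kappa_b(\alpha'))$. Letting $\alpha'\downarrow\alpha$ gives $E_\ell(\alpha)\le e_g^{\rm bayes}(\alpha)$. No estimator beats the Bayes error, so 2 holds. Clearly 2 implies 1.

**The example.** The function $h(u)=u+V^\star(u)$ is the mean of $\mathcal N(u,1)$ conditioned to be positive. It is an increasing bijection from $\mathbb R$ to $(0,\infty)$. Therefore $\psi^\star=V^\star\circ h^{-1}$ is continuous and decreases from $\infty$ to $0$.

Put $r_1=M$ and $r_{j+1}=j(j+1)r_j$. The intervals $[r_j/j,\,jr_j]$, for $j\ge2$, tile $[M,\infty)$. Define
$$\psi(z)=\frac1{1+e^z}\quad(z\le M),\qquad\psi(z)=\beta_j\,\psi^\star(z/r_j)\quad(r_j/j\le z\le jr_j),$$
choosing the $\beta_j>0$ successively to make $\psi$ continuous.

Then $\psi$ is decreasing and takes values in $(0,1)$. Since $\psi(jr_j)\le\psi^\star(j)/\psi^\star(1/j)\to0$, the corresponding loss is fast. Finally, $V_{1/\beta_j,\,r_j}(u)=V^\star(u)$ whenever $1/j\le h(u)\le j$, because both solve the same proximal equation. Hence $V^\star\in\mathcal V_\ell$. ∎

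## VI Bad interpolators: proof of Theorem 3.3

We use Gordon's inequality [17]. Let $X$, $\mathbf g$, $\mathbf h$ have independent standard normal entries, let $A,B$ be compact, and let $f$ be continuous. Then
$$\mathbb P\Big(\min_{v\in A}\max_{u\in B}\{u^\top Xv+f(v,u)\}\le0\Big)\le2\,\mathbb P\Big(\min_{v\in A}\max_{u\in B}\{|v|\,\mathbf g\cdot u+|u|\,\mathbf h\cdot v+f(v,u)\}\le0\Big).$$

For $v\perp w^\star$, the student $\kappa w^\star+v$ has margins $\kappa\mathbf t+Xv$. Here $t_\mu=a_\mu\cdot w^\star$, and $X$ is an independent $n\times(d-1)$ Gaussian matrix. We construct a set of nonnegative margin vectors that some $v$ reaches, but no short $v$ does.

**Scalar construction.** Set $\eta=0.65$ and
$$\xi=(\eta-\kappa t)_+,\qquad z=(\kappa t+\xi+g)_+,\qquad U=z-\kappa t-g,\qquad P_0=\mathbb P(z=0).$$
Then $U\ge\xi$, $Uz=\xi z$ and $\mathbb E[gU]=-P_0$. As $\kappa\to\infty$, the substitution $x=\kappa t$ and the symmetry of $g$ give
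$$\frac{\kappa\,\mathbb EU^2}{2\phi_0}\to\int_0^\infty\mathbb E(\max(g,\eta)-x)_+^2\,dx=\frac{\eta^3\Phi(\eta)+(\eta^2+2)\phi(\eta)}3=0.3287\ldots,$$
$$\frac{\kappa P_0}{2\phi_0}\to\int_0^\infty\Phi(-\max(x,\eta))\,dx=\phi(\eta)=0.3229\ldots$$
For large $\alpha$ we can therefore choose a large $\kappa$ with
$$P_0<\mathbb EU^2=\frac1\alpha,\qquad\frac\alpha{\pi\kappa}\to\frac{\phi_0}{0.3287\ldots}>1.21.\tag{16}$$

Let $\boldsymbol\xi,\mathbf z,\mathbf U$ be the vectors built coordinatewise from $(\mathbf t,\mathbf g)$. Condition on $\mathbf t$, and define the convex set
$$\mathcal C=\{y\in\mathbb R^n:\ y\ge0,\ \boldsymbol\xi\cdot y\ge n\,\mathbb E[\xi z]\}.$$

**Some $v$ reaches $\mathcal C$.** Let $A$ be the set of unit vectors $u$ with $u\cdot(y-\kappa\mathbf t)\ge0$ for all $y\in\mathcal C$. If no $v$ has $\kappa\mathbf t+Xv\in\mathcal C$, separation gives $u\in A$ with $X^\top u=0$. By Gordon's inequality for $X^\top$, this has probability at most
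$$2\,\mathbb P\Big(\min_{u\in A}\mathbf g\cdot u+|\mathbf h|\le0\Big).$$

For $u\in A$, $y\in\mathcal C$ and $\delta>0$, we have $\mathbf g\cdot u\ge-|y-\kappa\mathbf t-\delta\mathbf g|/\delta$. By (16), for $\delta$ slightly greater than $1$,
$$\mathbb E(z-\kappa t-\delta g)^2=\frac1\alpha+2(\delta-1)P_0+(\delta-1)^2<\frac{\delta^2}\alpha.$$
Take $y=(1+\varepsilon)\mathbf z$ with $\varepsilon>0$ small. It lies in $\mathcal C$ with high probability. Since $|\mathbf h|^2/n\to1/\alpha$, the probability above tends to zero.

**No short $v$ reaches $\mathcal C$.** Fix $r<1$ and a compact set $\mathcal C'\subset\mathcal C$. Apply Gordon's inequality over $|v|\le r$ and $|u|=1$, with
$$f(v,u)=\min_{y\in\mathcal C'}u\cdot(\kappa\mathbf t-y).$$
If some such $v$ reaches $\mathcal C'$, the min-max on the left is at most zero.

On the right, choose $u=-\mathbf U/|\mathbf U|$. Every $y\in\mathcal C$ satisfies $\mathbf U\cdot y\ge\boldsymbol\xi\cdot y\ge n\,\mathbb E[Uz]$. For $|v|=\delta\le r$, the auxiliary objective divided by $\sqrt n$ is thus at least
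$$\sqrt\alpha\;\mathbb E[U(z-\kappa t-\delta g)]-\frac\delta{\sqrt\alpha}-o_{\mathbb P}(1)=\frac{(1-\delta)(1-\alpha P_0)}{\sqrt\alpha}-o_{\mathbb P}(1).$$
This is positive with high probability, uniformly in $\delta\le r$ and $\mathcal C'$. Now let $\mathcal C'$ increase to $\mathcal C$.

The two steps give, with high probability, an interpolator with $\tan\theta=|v|/\kappa>r/\kappa$. Take $r$ close to $1$. By (16), its error exceeds $1.2/\alpha$ for all sufficiently large $\alpha$. ∎
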